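# Learning First-Order Acyclic Horn Programs from Entailment without a Derivation Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of first-order Horn programs from entailment. Reddy and Tadepalli (1998) learn acyclic non-generative programs of constant arity when the derivation order of the target is supplied, subsumption is tractable, and the class has certain closure properties. We show that none of these three assumptions is needed: all such programs are learnable in polynomial time from equivalence and entailment queries alone. The same algorithm learns a larger class, which includes the acyclic simple programs and the acyclic function-free programs. On a target with $n$ clauses of at most $v$ variables each, it receives at most $n(v+1)$ counterexamples, and no deterministic polynomial-time learner can guarantee fewer.

## 1 Introduction

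Horn programs are the standard representation in inductive logic programming, and acyclic programs are the ones that describe a hierarchy of concepts. In speedup learning, for instance, a clause reduces a goal to subgoals, which are reduced in turn by other clauses. A learner that sees only the consequences of such a program must work out which of them follow in one step and which follow through intermediate concepts.

For propositional programs, this can be done in polynomial time with equivalence and membership queries (Angluin, Frazier, & Pitt, 1992; Frazier & Pitt, 1993). It can also be done for function-free programs with a single layer of rules, such as Horn definitions (Reddy & Tadepalli, 1997) and GAV schema mappings (ten Cate, Dalmau, & Kolaitis, 2013).

For programs with many layers, one line of work gives the learner extra information. Arimura (1997) learns acyclic simple programs using requests for hints, which he replaces by entailment queries for a subclass. Krishna Rao and Sattar (2001) admit local variables, also using additional kinds of queries. Reddy and Tadepalli (1998) learn acyclic non-generative programs using queries about the derivation order. Their main theorem further requires a polynomial-time subsumption procedure, and closure of the class under substitution and antecedent expansion. They leave open whether the order can be dispensed with.

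A second line of work uses only the standard queries and allows arbitrary recursion (Khardon, 1999; Arias & Khardon, 2002). Its algorithms are exponential in the number of variables per clause. Konev, Lutz, Ozaki, and Wolter (2018) record the removal of this dependence as an open question.

We show that acyclic programs need neither the extra information nor the exponential cost. Our main result, Theorem 18, removes the derivation order, the subsumption procedure and the closure conditions from the theorem of Reddy and Tadepalli. It holds for every program of constant arity in which no atom depends on itself and derivations need no terms unknown to the learner. It also lowers their bound of $nst^k$ counterexamples, for $s$ predicates of arity $k$ and $t$ terms per clause, to the optimal $n(v+1)$.

The main idea is to separate what the learner stores from what it conjectures. It stores sets of atoms that are closed under the *target*. On such a set, one entailment query tells whether an atom follows in one step. It conjectures clauses with minimal bodies drawn from these sets, and such clauses respect the unknown order automatically.

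Section 2 fixes the terminology. Section 3 presents the algorithm, proves the learnability result, and gives the lower bounds. Section 4 discusses learning from interpretations and the remaining limitations.

## 2 Preliminaries

We assume the basic notions of logic programming (Lloyd, 1987). The letters $p$ and $a$ denote finite sets of atoms, and $b,q,l$ denote atoms. There are $s$ predicate symbols, each of arity at most $k$. Constants count as function symbols of arity zero.

$\mathrm{Terms}(\cdot)$ is the set of all terms occurring in an expression, subterms included. $\mathrm{At}(D)$ is the set of atoms whose arguments belong to the set of terms $D$. Substitutions act on sets elementwise, so that $\mathrm{Terms}(C)\theta=\{u\theta:u\in\mathrm{Terms}(C)\}$.

**Definition 1.** A **clause** is a universally quantified implication $a\to b$, and a **program** is a finite set of clauses. The clause is a **unit clause** if $a=\emptyset$. It is **non-generative** if $\mathrm{Terms}(b)\subseteq\mathrm{Terms}(a)$, and **simple** if $\mathrm{Terms}(a)\subseteq\mathrm{Terms}(b)$. It is **function-free** if all its terms are variables or constants. We write $\mathrm{var}(C)$ for the number of variables in a clause $C$.

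**Definition 2.** A **derivation** of $p\to q$ from a program $\Sigma$ is a finite sequence of atoms ending in $q$. Each atom must either belong to $p$ or equal $b\theta$, where $a\to b\in\Sigma$ and all atoms of $a\theta$ occur earlier.

We use two standard facts. First, $\Sigma\models p\to q$ iff $p\to q$ has a derivation from $\Sigma$. Second, every instance of an entailed clause is entailed.

**Definition 3.** The **derivation order** $\succ_\Sigma$, or just $\succ$, is the transitive closure of the set of pairs $(b\theta,l\theta)$, where $a\to b\in\Sigma$, $l\in a$, and $\theta$ is a substitution. If $q\succ l$, we say that $l$ is **below** $q$. The program is **acyclic** (Arimura, 1997) if there is no infinite chain $l_1\succ l_2\succ\cdots$. It is **cycle-free** if no atom is below itself.

The relation $\succ$ is preserved by substitutions. Every acyclic program is cycle-free, while $\{P(f(x))\to P(x)\}$ is cycle-free but not acyclic. For a cycle-free program, every nonempty finite set of atoms has a *lowest* member, meaning one with no member of the set below it.

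**Definition 4.** Let $G$ be a finite, subterm-closed set of ground terms. A program $\Sigma$ is **local over** $G$ if every clause $p\to q$ that it entails has a derivation within $\mathrm{At}(G\cup\mathrm{Terms}(p\to q))$. The class $LH_k(G)$ consists of the cycle-free programs of arity at most $k$ that are local over $G$.

For $G=\emptyset$, this is essentially the locality of McAllester (1993) and the closedness of Arias and Khardon (2002). The next observation underlies the known fact that prime implicates of an acyclic propositional Horn theory respect its order (Hammer & Kogan, 1995).

**Proposition 5.** *If $\Sigma\models p\to q$ and $q\notin p$, then $p\to q$ has a derivation in which every atom other than $q$ is below $q$. In particular, $\Sigma\models\{l\in p:q\succ l\}\to q$.*

*Proof.* Take any derivation, and keep only $q$ and the atoms below it. The premises used to obtain a kept atom are below that atom, so they are kept too. □

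**Proposition 6.** *$\Sigma$ is local over $G$ in each of the following cases.*

1. *Each clause is non-generative, or is a ground unit clause with terms in $G$.*
2. *Each clause is simple.*
3. *Each clause is function-free, and $G$ is nonempty and contains the constants of $\Sigma$.*

*Proof.* Let $\Sigma\models p\to q$ and $D=G\cup\mathrm{Terms}(p\to q)$. We may assume $q\notin p$.

(1) Instances of non-generative clauses are non-generative. By induction, every atom of a derivation lies in $\mathrm{At}(D)$.

(2) Instances of simple clauses are simple, so $q\succ l$ implies $\mathrm{Terms}(l)\subseteq\mathrm{Terms}(q)$. Apply Proposition 5.

(3) In a derivation, replace each argument outside $D$ by one fixed member of $G$. This leaves $p$, $q$ and the constants of $\Sigma$ unchanged. It therefore turns each instance of a clause of $\Sigma$ into another instance of that clause. □

The class $AH_k$ of Reddy and Tadepalli (1998) consists of the acyclic programs of arity at most $k$ whose clauses are non-generative or unit clauses. Unrestricted unit clauses can destroy locality. Their analysis relies on locality implicitly, since their algorithm looks for intermediate atoms only over the terms of the example. Theorem 21 shows that some such restriction is needed for their algorithm as well as ours.

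## 3 Learning Horn Programs

Through Section 3.4, the target $\Sigma\in LH_k(G)$ has $n$ clauses, and
$$N=\sum_{C\in\Sigma}\bigl(\mathrm{var}(C)+1\bigr).$$

### 3.1 The Learning Model

We work in the exact model of Angluin (1988), with deterministic learners. The learner knows the predicate symbols and $G$. An *entailment query* asks whether $\Sigma$ entails a given clause. An *equivalence query* presents a program $H$. The answer is *yes* if $H$ is equivalent to $\Sigma$, and otherwise a *counterexample*, that is, a clause entailed by exactly one of them.

A learner runs in polynomial time if, at every moment, the time spent is polynomial in $s$, the sizes of $\Sigma$ and $G$, and the size of the largest counterexample so far. An *order query* asks whether $l_1\succ l_2$. Our algorithm makes no order queries, but our lower bounds allow them.

### 3.2 The Learning Algorithm

For $p\subseteq\mathrm{At}(D)$, let
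$$\mathrm{cl}_D(p)=\{l\in\mathrm{At}(D):\Sigma\models p\to l\}.$$
This set can be computed with $|\mathrm{At}(D)|$ entailment queries. A set $K$ is *closed over* $D$ if $\mathrm{cl}_D(K)=K$.

**Definition 7.** A **frame** is a triple $F=(D,K,q)$, where $D\supseteq G$ is a finite subterm-closed set of terms, $K$ is closed over $D$, and $q\in K$. We call $q$ its head, and write $\mathrm{var}(F)$ for the number of variables in $D$.

A **witness** of $F$ is a pair $(a\to b,\theta)$ with $a\to b\in\Sigma$, $a\theta\subseteq K$ and $b\theta=q$. The clauses occurring in witnesses form the set $\mathrm{Tgt}(F)$ of **target clauses** of $F$. The frame is **supported** if it has a witness.

A frame $F'=(D',K',q')$ **subsumes** $F$, written $F'\succeq F$, if some substitution $\sigma$ satisfies $D'\sigma\subseteq D$, $K'\sigma\subseteq K$ and $q'\sigma=q$.

Subsumption is transitive. If $F'\succeq F$ through $\sigma$ and $(C,\theta)$ is a witness of $F'$, then $(C,\theta\sigma)$ is a witness of $F$. Hence
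$$F'\succeq F\quad\text{implies}\quad\mathrm{Tgt}(F')\subseteq\mathrm{Tgt}(F).\tag{1}$$

The algorithm generalizes frames with two operations. The first is Plotkin's (1970) least general generalization, applied to frames.

**Definition 8.** (a) For terms, put
$$f(u_1,\dots,u_r)\otimes f(u'_1,\dots,u'_r)=f(u_1\otimes u'_1,\dots,u_r\otimes u'_r)\qquad(r\ge0).$$
For every other pair, $u\otimes u'$ is a new variable $z_{u,u'}$. The substitutions $\pi_1$ and $\pi_2$ send $z_{u,u'}$ to $u$ and $u'$, respectively. Atoms with the same predicate are combined argument by argument.

Let $F_1=(D_1,K_1,q_1)$ and $F_2=(D_2,K_2,q_2)$ have the same head predicate. Their **product** is $F_1\otimes F_2=(D,K,q_1\otimes q_2)$, where
$$D=\{u\otimes u':u\in D_1,\ u'\in D_2\},\qquad K=\{l\in\mathrm{At}(D):l\pi_1\in K_1,\ l\pi_2\in K_2\}.$$

(b) A term $u\in D$ is **deletable** in $F=(D,K,q)$ if it is neither in $G$ nor an argument of $q$. For such a term, define a map $h$ on $D-\{u\}$ recursively. If $e=f(e_1,\dots,e_r)$, with $r\ge0$ and no $e_i$ equal to $u$, then $h(e)=f(h(e_1),\dots,h(e_r))$. Otherwise $h(e)$ is a new variable $y_e$. Let $\rho$ send each $y_e$ to $e$, and extend $h$ to atoms argument by argument. The **deletion** of $u$ is $F-u=(D',K',h(q))$, where
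$$D'=h(D-\{u\}),\qquad K'=\{l\in\mathrm{At}(D'):l\rho\in K\}.$$

The algorithm, FLearn, is shown in Figure 1. It maintains a list of supported frames. Given a counterexample, it closes the body under the target and forms one frame for *each* new consequence. It combines this frame with a stored frame if their product is supported, and stores it separately otherwise. This combine-or-append scheme goes back to Angluin et al. (1992). Each test for support takes one entailment query (Lemma 9).

Shrink keeps the frames small. Its first loop removes terms. Its second loop removes atoms, and is the Reduce procedure of Reddy and Tadepalli (1998), applied to a closed set. Extract produces a hypothesis clause from a frame without altering the frame.

```
FLearn
 (1) L = empty list of frames;  H = {}
 (2) while the equivalence query on H returns a counterexample p → q do
 (3)    D = G ∪ Terms(p → q);  M = cl_D(p)
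 (4)    for each l in M − p do
 (5)       E = (D, M, l)
 (6)       if F ⊗ E is defined and supported for some F in L
 (7)          then replace one such F by Shrink(F ⊗ E)
 (8)          else append Shrink(E) to L
 (9)    H = { Extract(F) : F in L }
(10) return H

Shrink(F)                        /* F = (D, K, q) throughout */
(11) while F − u is supported for some deletable u do
(12)    F = F − u
(13) while some l in K − {q} has Σ ⊭ K − {l} → l and Σ ⊨ K − {l, q} → q do
(14)    K = K − {l}
(15) return F

Extract(D, K, q)
(16) X = K − {q}
(17) for each l in K − {q} do
(18)    if Σ ⊨ X − {l} → q then X = X − {l}
(19) return X → q
```

**Fig. 1.** The FLearn algorithm.

### 3.3 An Example

The following extends an example of Reddy and Tadepalli (1998). Let $G=\emptyset$, let $c,d,e$ be constants, and let
$$\Sigma=\{\,red(c)\to big(c);\quad edge(x,y),red(y),big(y)\to good(x)\,\}.$$

Suppose the first counterexample is $edge(c,c),red(c)\to good(c)$. Then $M=\{edge(c,c),red(c),big(c),good(c)\}$, and two frames are appended. The one with head $big(c)$ shrinks to the atoms $red(c)$ and $big(c)$, and yields the first target clause. The one with head $good(c)$ keeps all of $M$, and yields $edge(c,c),red(c)\to good(c)$. No target clause subsumes this clause, because $big(c)$ is missing. The frame, however, still contains $big(c)$.

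Suppose the next counterexample is $edge(d,e),red(e),big(e)\to good(d)$. Generalizing it with the hypothesis clause would give $edge(x,y),red(y)\to good(x)$, which $\Sigma$ does not entail. The product of the frames instead has the terms $x=c\otimes d$ and $y=c\otimes e$, and the atoms $edge(x,y),red(y),big(y),good(x)$. It is supported, and Extract returns the second target clause.

To see why Extract minimizes, take the propositional target $\{P\to Q;\ P\to R\}$. Both stored frames have the atoms $P,Q,R$. The unminimized clauses $P,R\to Q$ and $P,Q\to R$ derive nothing from $P$, since each needs the head of the other. Minimization removes this cycle.

### 3.4 Learnability of $LH_k(G)$

The proof has three parts. Lemmas 9–14 establish the properties of frames and of Shrink. Lemmas 15 and 16 show that the list of frames stays short and that the hypothesis respects the derivation order. Lemma 17 shows that each counterexample adds a frame or a variable to the list. Theorem 18 then follows by counting.

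**Lemma 9.** *A frame $(D,K,q)$ is supported iff $\Sigma\models K-\{q\}\to q$.*

*Proof.* Let $(a\to b,\theta)$ be a witness. As $\Sigma$ is cycle-free, $q=b\theta\notin a\theta$. So $a\theta\subseteq K-\{q\}$, and the entailment holds.

Conversely, by locality, $K-\{q\}\to q$ has a derivation within $\mathrm{At}(D)$. All its atoms are in $K$, because $K$ is closed. Its last atom $q$ is not in $K-\{q\}$, so it is obtained by an instance of a clause of $\Sigma$. This instance gives a witness. □

The next two lemmas use the following observation. If $K$ is closed over $D$ and $D'\sigma\subseteq D$, then $K'=\{l\in\mathrm{At}(D'):l\sigma\in K\}$ is closed over $D'$. Indeed, if $l\in\mathrm{At}(D')$ and $\Sigma\models K'\to l$, then $\Sigma\models K'\sigma\to l\sigma$, and so $l\sigma\in K$.

**Lemma 10.** *The product $F_1\otimes F_2$ is a frame that subsumes $F_1$ and $F_2$, and $\mathrm{Tgt}(F_1\otimes F_2)=\mathrm{Tgt}(F_1)\cap\mathrm{Tgt}(F_2)$.*

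*Proof.* By induction on terms, $(u\otimes u')\pi_1=u$, $(u\otimes u')\pi_2=u'$, and $g\otimes g=g$ for ground $g$. Thus $D$ contains $G$, and it is subterm-closed because $D_1$ and $D_2$ are. By the observation, $K$ is an intersection of two closed sets, so it is closed. It contains $q_1\otimes q_2$. The substitutions $\pi_1$ and $\pi_2$ give the two subsumptions, and (1) gives one inclusion.

For the other inclusion, let $(C,\theta_1)$ and $(C,\theta_2)$ be witnesses of $F_1$ and $F_2$. Put $x\theta=x\theta_1\otimes x\theta_2$ for each variable $x$ of $C$. By induction, $w\theta=w\theta_1\otimes w\theta_2$ for all $w\in\mathrm{Terms}(C)$. Hence $(C,\theta)$ is a witness of the product. □

**Lemma 11.** *If $u$ is deletable in $F$, then $F-u$ is a frame that subsumes $F$ and has fewer terms. It is supported if $F$ has a witness $(C,\theta)$ with $u\notin\mathrm{Terms}(C)\theta$.*

*Proof.* By induction, $h(e)\rho=e$ for all $e\in D-\{u\}$. Also $h(g)=g$ for $g\in G$, since $G$ is subterm-closed and does not contain $u$. The set $D'$ is subterm-closed by construction, and $|D'|<|D|$. The set $K'$ contains $h(q)$ and is closed by the observation. So $F-u$ is a frame, and it subsumes $F$ through $\rho$.

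Given the witness, put $x\theta'=h(x\theta)$ for each variable $x$ of $C$. We claim that $w\theta'=h(w\theta)$ for all $w\in\mathrm{Terms}(C)$. If $w=f(w_1,\dots,w_r)$, then no $w_i\theta$ equals $u$, so by induction
$$h(w\theta)=f(h(w_1\theta),\dots,h(w_r\theta))=w\theta'.$$
Each body atom $l$ of $C$ therefore satisfies $l\theta'\in\mathrm{At}(D')$ and $l\theta'\rho=l\theta\in K$. The head of $C$ is sent to $h(q)$. So $(C,\theta')$ is a witness of $F-u$. □

**Definition 12.** A supported frame $(D,K,q)$ is **tight** if *every* witness $(a\to b,\theta)$ satisfies
$$D=G\cup\mathrm{Terms}(a\to b)\theta\qquad\text{and}\qquad K=\mathrm{cl}_D(a\theta).$$

**Lemma 13.** *On a supported frame, Shrink terminates and returns a tight frame that subsumes its input.*

*Proof.* By Lemma 11, each step of the first loop produces a supported frame that has fewer terms and subsumes the previous one. In the second loop, every consequence of $K-\{l\}$ in $\mathrm{At}(D)$ lies in $K$, and $l$ is not such a consequence. So $K-\{l\}$ is closed. The new frame subsumes the previous one, and is supported by Lemma 9. Both loops therefore terminate, and it remains to prove tightness.

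Let $(D,K,q)$ be the output, and let $(a\to b,\theta)$ be any witness of it. The second loop only removes atoms, so this is also a witness of the frame at the end of the first loop. Since $D$ is subterm-closed, it contains $G\cup\mathrm{Terms}(a\to b)\theta$. Any other term of $D$ would be deletable, because the arguments of $q=b\theta$ lie in $\mathrm{Terms}(a\to b)\theta$. Its deletion would be supported by Lemma 11, and the first loop would not have ended. This proves the first equality.

Let $K_0=\mathrm{cl}_D(a\theta)$, so that $q\in K_0\subseteq K$. Suppose that $K-K_0$ is nonempty, and let $l$ be a lowest member. Then $l\ne q$ and $a\theta\subseteq K-\{l,q\}$, so $\Sigma\models K-\{l,q\}\to q$. Since the second loop has ended, $\Sigma\models K-\{l\}\to l$. All atoms of $K$ below $l$ lie in $K_0$, so Proposition 5 gives $\Sigma\models K_0\to l$. Hence $l\in K_0$, a contradiction. □

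The following lemma shows that a tight frame can be properly generalized only by gaining a variable.

**Lemma 14.** *Let $F$ be tight.*

1. *$\mathrm{var}(F)\le\mathrm{var}(C)$ for every $C\in\mathrm{Tgt}(F)$.*
2. *If $F'$ is supported and $F'\succeq F$, then $\mathrm{var}(F')\ge\mathrm{var}(F)$. If equality holds, then $F'$ is a renaming of $F$.*

*Proof.* Write $F=(D,K,q)$ and $F'=(D',K',q')$.

(1) Let $(C,\theta)$ be a witness. As $G$ is ground, each variable of $D$ is $w\theta$ for some $w\in\mathrm{Terms}(C)$. Such a $w$ must be a variable.

(2) Let $F'\succeq F$ through $\sigma$, and let $(a\to b,\theta)$ be a witness of $F'$. Then $(a\to b,\theta\sigma)$ is a witness of $F$, so
$$D=G\cup\mathrm{Terms}(a\to b)\theta\sigma\subseteq D'\sigma\subseteq D.$$
Every variable of $D$ is thus the image of a variable of $D'$, which gives the inequality.

If the numbers are equal, then $\sigma$ maps the variables of $D'$ bijectively onto those of $D$. It is then a renaming of $D'$ onto $D$, and so $K'\sigma$ is closed over $D$. Since $K'\sigma$ contains $a\theta\sigma$, tightness gives $K=\mathrm{cl}_D(a\theta\sigma)\subseteq K'\sigma\subseteq K$. Finally, $q'\sigma=q$. □

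We now turn to the main loop. Let $\Phi=\sum_{F\in L}(\mathrm{var}(F)+1)$.

**Lemma 15.** *At all times, the frames in $L$ are tight and have pairwise disjoint sets of target clauses. Consequently $|L|\le n$ and $\Phi\le N$.*

*Proof.* In line 5, $M$ is closed and $p\subseteq M-\{l\}$, so $E$ is a supported frame by Lemma 9. Thus Shrink is called only on supported frames, and all stored frames are tight by Lemma 13.

In line 7, the new frame subsumes the one it replaces. By (1), it has no additional target clauses. In line 8, each stored $F$ either has a head predicate different from that of $E$, or has an unsupported product with $E$. In both cases $F$ and $E$ share no target clause, in the second case by Lemma 10. Since $\mathrm{Tgt}(\mathrm{Shrink}(E))\subseteq\mathrm{Tgt}(E)$, disjointness is preserved.

Now choose one target clause for each stored frame. These clauses are distinct, so $|L|\le n$, and Lemma 14(1) gives $\Phi\le N$. □

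**Lemma 16.** *If Extract returns $X\to q$ on a supported frame, then $\Sigma\models X\to q$ and every atom of $X$ is below $q$.*

*Proof.* The entailment holds at line 16 by Lemma 9, and line 18 preserves it. Suppose some $l$ in the final $X$ is not below $q$. Then $\Sigma\models X-\{l\}\to q$ by Proposition 5. When $l$ was examined, the current body contained the final $X$, so $l$ would have been removed. □

It follows that $\Sigma\models H$ throughout. Every counterexample is therefore entailed by $\Sigma$ and not by $H$.

**Lemma 17.** *Every iteration of lines 2–9 increases $\Phi$.*

*Proof.* Line 8 increases $\Phi$, and by Lemma 14(2) line 7 never decreases it. Suppose that an iteration with counterexample $p\to q$ leaves $\Phi$ unchanged. Let $L$ and $H$ have their values from the start of that iteration.

No frame is appended, and by Lemma 14(2) every replacement is a renaming. So, for each $l\in M-p$, the frame $\mathrm{Shrink}(F\otimes E)$ computed in line 7 is a renaming of some $F_l\in L$. By Lemmas 10 and 13 it subsumes $E=(D,M,l)$, and hence so does $F_l$. Apply the subsuming substitution to the clause of $H$ extracted from $F_l$. By Lemma 16, we obtain an instance $Y_l\to l$ of a clause of $H$ such that
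$$Y_l\subseteq M\quad\text{and every atom of }Y_l\text{ is below }l.$$

Consider the set $Z=\{l\in M:H\not\models p\to l\}$. It contains $q$, so it has a lowest member $l$. Clearly $l\notin p$. No atom of $Y_l$ is in $Z$, so $H$ derives all of $Y_l$ from $p$. Then $H$ also derives $l$ from $p$, contradicting $l\in Z$. □

The subsuming substitutions appear only in this proof. FLearn never searches for one, and never computes consequences of $H$. This is why it needs no subsumption procedure.

**Theorem 18.** *For every constant $k$, FLearn exactly learns $LH_k(G)$ in polynomial time from equivalence and entailment queries. It receives at most $N=\sum_{C\in\Sigma}(\mathrm{var}(C)+1)$ counterexamples. Every hypothesis $H$ is entailed by $\Sigma$, has at most $n$ clauses, and satisfies ${\succ_H}\subseteq{\succ_\Sigma}$.*

*Proof.* Initially $\Phi=0$. By Lemmas 15 and 17, an equivalence query is answered *yes* after at most $N$ counterexamples. The claims about $H$ follow from Lemmas 15 and 16, because $\succ_\Sigma$ is transitive and preserved by substitutions.

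For the running time, let $t\ge1$ bound the number of distinct terms in each target clause and each counterexample so far. Put $\mu=|G|+t$ and $\lambda=s\mu^k$. Tight frames and the frames of line 5 have at most $\mu$ terms and $\lambda$ atoms. Products, and frames obtained from them by deletion, have at most $\mu^2$ terms and $s\mu^{2k}$ atoms.

The first loop of Shrink makes at most $\mu^2$ deletions, and each search for one tests at most $\mu^2$ terms. It thus uses $O(\mu^4)$ queries. The second loop starts with the term set of a tight frame, and hence with at most $\lambda$ atoms. It uses $O(\lambda^2)$ queries. For each counterexample, line 3 uses at most $\lambda$ queries, lines 6 and 9 use at most $n\lambda$ each, and Shrink is called at most $\lambda$ times. The total number of entailment queries is
$$O\bigl(N\lambda\,(n+\mu^4+\lambda^2)\bigr).$$

Every frame constructed subsumes some frame from line 5. Each of its terms therefore has an instance that belongs to $G$ or occurs in a counterexample, and is no larger than that instance. So all queries have polynomial size, and products and deletions are computed in polynomial time directly from Definition 8. □

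**Corollary 19.** *For constant arity, each of the following classes is exactly learnable in polynomial time from equivalence and entailment queries, with hypotheses in the same class:*

1. *the acyclic non-generative programs;*
2. *the acyclic simple programs;*
3. *the acyclic programs over a given finite function-free language.*

*In (1), the target may also contain ground unit clauses over a given set $G$. The hypotheses are then acyclic, though possibly generative.*

*Proof.* Apply Proposition 6 and Theorem 18. Take $G=\emptyset$ in (1) and (2), and the given $G$ for the last claim. In (3), take the set of constants. Hypotheses are acyclic because ${\succ_H}\subseteq{\succ_\Sigma}$.

Let $X\to q$ be a hypothesis clause. In (1), $\Sigma$ derives $q$ from $X$ without introducing terms, so the clause is non-generative. In (2), all atoms of $X$ are below $q$, so the clause is simple. In (3), FLearn introduces no function symbols.

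If the language in (3) has no constants, run FLearn with $G=\{c\}$ for a new constant $c$, and replace $c$ by a new variable in every clause it submits or outputs. As $c$ does not occur in $\Sigma$, this changes no answer to an entailment query, and the submitted hypotheses are still entailed by $\Sigma$ and respect $\succ_\Sigma$. Each submitted hypothesis entails the internal one, so its counterexamples are counterexamples to the internal one too. □

### 3.5 Lower Bounds

Both theorems below use adversaries in the style of Angluin (1988). The first shows that the bound $N$ cannot be lowered even by one.

**Theorem 20.** *Consider a polynomial-time learner for acyclic non-generative programs of arity at most 1. It may use order queries and arbitrary hypotheses. For all $v_1,\dots,v_n\ge0$, it can be forced to receive $N=\sum_j(v_j+1)$ counterexamples on a target whose $n$ clauses have $v_1,\dots,v_n$ variables.*

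*Proof.* We use constants $0$ and $1$, a binary function symbol for building lists, unary predicates $P_1,\dots,P_n$, and a nullary predicate $R$. Let $m$ be a large integer. A target is specified by $N$ *secrets*, which are nonempty sets $S_{j,i}\subseteq\{1,\dots,m\}$ for $1\le j\le n$ and $0\le i\le v_j$.

Clause $j$ is $P_j(w_j)\to R$, where the list $w_j$ consists of blocks $0,\dots,v_j$, each of length $m$. At the positions in $S_{j,i}$, block $i$ has the entry $1$ if $i=0$, and the variable $x_i$ if $i\ge1$. All other entries are $0$. Let $C_{j,i}$ be clause $j$ with $x_{i+1},\dots,x_{v_j}$ replaced by $0$. It depends only on $S_{j,0},\dots,S_{j,i}$.

Say that an atom *names* $S$ at $(j,i)$ if it is $P_j$ applied to a list of length $(v_j+1)m$, and $S$ is the set of positions in block $i$ whose entry is not $0$. An atom names at most one set at each pair. Moreover:

(∗) An instance of the body of clause $j$ names $S_{j,0}$ at $(j,0)$. At $(j,i)$ with $i\ge1$, it names $\emptyset$ if $x_i$ is replaced by $0$, and $S_{j,i}$ otherwise.

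The adversary fixes the secrets in lexicographic order. For each unfixed secret it keeps a pool, initially all $2^m-1$ possible values. A *candidate* is a target that uses the fixed secrets and takes the others from their pools.

On an entailment or order query, the adversary removes from each pool the sets named there by atoms of the query. Consider such an atom and any remaining candidate. By (∗), the atom is an instance of the body of clause $j$ iff $S_{j,0}$ is fixed and the atom is an instance of the body of $C_{j,i}$, where $i$ is largest with $S_{j,i}$ fixed. This condition does not depend on the candidate. A candidate entails $p\to q$ iff $q\in p$, or $q=R$ and $p$ contains an instance of a body. Likewise, $l_1\succ l_2$ iff $l_1=R$ and $l_2$ is an instance of a body. All candidates therefore agree on the answer, and the adversary gives it.

On an equivalence query $H$, let $(j,i)$ be the first unfixed pair. Choose $S$ from its pool, and let $C$ be $C_{j,i}$ with $S_{j,i}=S$.

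- If $H\not\models C$, fix $S_{j,i}=S$ and return $C$. Every remaining candidate entails it.
- If $H\models C$, remove $S$ from the pool and return $C$. By (∗), no remaining candidate entails it.

Targets and counterexamples have $O(mN)$ symbols. For large $m$, the time bound of the learner is thus less than $2^m-3$. Each queried atom and each equivalence query removes at most one set from each pool, so every pool retains at least two sets. By (∗), candidates that differ in the first unfixed secret are inequivalent. The learner therefore cannot stop before all $N$ secrets are fixed, and each is fixed by a separate counterexample. □

The second theorem concerns the restrictions on arity and on unit clauses. Call a learner *cautious* if its hypotheses are always entailed by the target. Both FLearn and the algorithm of Reddy and Tadepalli (1998) are cautious.

**Theorem 21.** *The following hold for learners whose hypotheses are programs in the language of the target, even if order queries are allowed.*

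1. *Let $d\ge2$ and $k\ge1$. Any learner for acyclic programs of arity at most $k$ over function-free languages with $d$ given constants can be forced to take $d^k-1$ steps, with a target and counterexamples of $O(k^2\log d)$ symbols.*
2. *No cautious learner learns in polynomial time the ground programs in $AH_1$ over one constant and two unary function symbols.*

*Proof.* Let $W$ be a set of ground $k$-tuples with $2\le|W|\le2^m$. The predicates $A_i$, $B_i$ and $R$ are nullary, and $U$ and $V_i$ have arity $k$. For $w\in W$, let $\Sigma_w$ consist of
$$\to U(w);\qquad A_i,U(w)\to V_i(w);\qquad B_i,U(w)\to V_i(w)\qquad(1\le i\le m);$$
$$V_1(w),\dots,V_m(w)\to R.$$
These programs are ground, belong to $AH_k$, and are pairwise inequivalent.

A *choice* is a set consisting of exactly one of $A_i,B_i$ for each $i$. Among atoms whose argument tuple is not $w$, the behavior of $\Sigma_w$ does not depend on $w$. It entails $p\to q$ iff $q\in p$, or $q=R$ and $p$ contains a choice. The only order relations are $R\succ A_i$ and $R\succ B_i$.

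The adversary keeps a pool, initially $W$. On an entailment or order query, it removes the argument tuples of the queried atoms and answers as just described. On a hypothesis $H$ with fewer than $2^m$ clauses, it applies the first of the following cases that holds.

(a) If $H\not\models p\to R$ for some choice $p$, it returns $p\to R$. Every $\Sigma_w$ entails this clause.

(b) If $H\models p\to l$ for some choice $p$ and some $l\notin p\cup\{R\}$, it removes the argument tuple of $l$ from the pool and returns $p\to l$. No remaining $\Sigma_w$ entails this clause.

(c) Otherwise, $R$ is the only new atom that $H$ derives from each choice $p$. So for each $p$, $H$ contains a clause $X\to R$ with $X\subseteq p$. There are $2^m$ choices and fewer clauses, so some such $X$ is a proper subset of its choice. The adversary returns $X\to R$, which no $\Sigma_w$ entails.

In fewer than $|W|-1$ steps, the learner can neither write $2^m$ clauses nor reduce the pool to one member. So it cannot have finished.

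For (1), let $W$ contain all $k$-tuples of constants, and let $m=\lceil k\log_2d\rceil$. The target has $O(mk)$ symbols, and each counterexample has $O(m+k)$.

For (2), let $k=1$, and let $W$ be the $2^m$ ground terms with exactly $m$ occurrences of unary symbols. Cases (b) and (c) cannot arise for a cautious learner, since $H$ would not be entailed by the targets left in the pool. The target has $O(m^2)$ symbols and each counterexample has $O(m)$, yet the learner takes at least $2^m-1$ steps. □

## 4 Discussion and Conclusions

We have shown that the hierarchy of an acyclic non-generative program need not be supplied to the learner. Reddy and Tadepalli (1998) identified two obstacles to this. One is deciding which consequence of an example follows in one step. The other is that keeping all consequences leads to spurious matches. Frames avoid both. After closure under the target, every new consequence follows in one step from the other atoms, and a product is supported exactly when its factors share a target clause.

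The result carries over to learning from interpretations (Khardon, 1999). There, examples are finite interpretations, and a membership query asks whether an interpretation is a model of the target. The proof uses the known fact that the closed sets of an acyclic Horn theory form a convex geometry (see Adaricheva, 2012). We include the short argument needed.

**Corollary 22.** *Acyclic non-generative programs of constant arity without function symbols or constants are exactly learnable from interpretations in polynomial time, with equivalence and membership queries and at most $N$ counterexamples.*

*Proof.* We simulate FLearn with $G=\emptyset$. To decide whether $\Sigma\models p\to q$, let $D$ be a nonempty finite set of variables containing those of the clause. View subsets of $\mathrm{At}(D)$ as interpretations with domain $D$. By locality, the least model containing $p$ is $K_0=\mathrm{cl}_D(p)$.

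Start from the model $K=\mathrm{At}(D)$, and repeatedly remove an atom outside $p$ whose removal leaves a model. This process ends at $K_0$. To see this, let $K\ne K_0$, and let $l$ be a lowest member of $K-K_0$. If $K-\{l\}$ violated a clause instance, that instance would have head $l$. Its body would be below $l$, and hence in $K_0$, forcing $l\in K_0$. So $l$ can be removed. Thus $O(|\mathrm{At}(D)|^2)$ membership queries answer the entailment query.

Since $\Sigma\models H$, a counterexample is a model $I$ of $H$ that is not a model of $\Sigma$. Regard its domain $D$ as a set of variables, compute $\mathrm{cl}_D(I)$ as above, and choose $q\in\mathrm{cl}_D(I)-I$. Then $I\to q$ is a counterexample for FLearn. □

Two limitations remain. First, Theorem 18 does not cover members of $AH_k$ whose unit clauses introduce unknown terms that derivations require. By Theorem 21(2), no cautious learner handles all of these in polynomial time, even with order queries. This holds already for ground programs, which are determinate and have trivial subsumption.

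Second, our analysis does not apply when an atom can depend on itself, as in the usual program for transitive closure. Both the test of Lemma 9 and the choice of a lowest atom in Lemma 17 can then fail. Our results settle the dependence on the number of variables for cycle-free programs only.
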